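\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sL}{\mathscr{L}}
\DeclareMathOperator{\tr}{tr}

\title{\bf A short proof of the stabilization of stochastic McKean--Vlasov equations by discrete-time feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Hu, Gao and Yuan proved that feedback based on sufficiently frequent observations makes a stochastic McKean--Vlasov equation exponentially stable in mean square. They assume Lipschitz coefficients vanishing at the origin, and an integrated Lyapunov condition with quadratic bounds. We give a short proof of this theorem by showing that the mean of the Lyapunov function shrinks by an explicit factor from one observation to the next. No functional of the past trajectory and no theorem of Halanay or Razumikhin type is used. Every observation gap and every decay rate allowed by their theorem is recovered, and the upper bound on the Lyapunov function is not needed. We also derive their equivalence with the particle system, in which the number of particles tends to infinity before time does, without any Lyapunov condition.
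\end{abstract}

\noindent AMS Subject Classification (2020): 60H10; 93D15; 60K35.

\noindent Keywords: McKean--Vlasov equation; sampled feedback; mean square stability; Lyapunov function; particle system.

\section{Introduction}

An unstable stochastic differential equation (SDE)
\[
\dif x(t)=f(x(t))\,\dif t+g(x(t))\,\dif B(t)
\]
can often be stabilized by adding a feedback $u(x(t))$ to its drift. Mao \cite{Mao} began the study of such controls when the state is read only at the times $0,\delta,2\delta,\dots$. You, Liu, Lu, Mao and Qiu \cite{You} improved the bound on $\delta$ by means of a Lyapunov functional of the past trajectory. Other proofs use the Razumikhin technique, as in Xu and Mao \cite{XM}, or Halanay's inequality, as in Pepe and Fridman \cite{PF} for deterministic systems and in Sun, Wang, Zhou, Lin and Mao \cite{Sun} for SDEs. These three methods all regard the sampled system as a delay equation.

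In a stochastic McKean--Vlasov equation the coefficients depend also on the law $\mu_t$ of $x(t)$; see \cite{McK,Sz,CD}. Hammersley, \v{S}i\v{s}ka and Szpruch \cite{HSS} introduced integrated Lyapunov conditions for these equations, and Ding and Qiao \cite{DQ} applied them to stability. Wu, Hu, Gao and Yuan \cite{WHGY} then considered the controlled equation
\begin{equation}\label{eq:x}
\begin{cases}
\dif x(t)=\big[f(x(t),\mu_t)+u(x(\sigma_t),\mu_{\sigma_t})\big]\dif t+g(x(t),\mu_t)\,\dif B(t),\\
x(0)=x_0\in\R^d,
\end{cases}
\end{equation}
where $\sigma_t=\lfloor t/\delta\rfloor\delta$. Their main result \cite[Theorem 3.4]{WHGY} is the mean square exponential stability of \eqref{eq:x} for small $\delta$, under Lipschitz and Lyapunov conditions recalled below. The proof adds a double time integral to the Lyapunov function and tunes its weight. It then compares $x(t)-x(\sigma_t)$ with $x(t)$ by Gronwall's inequality, and uses this comparison to bound the added integral. Chen, Li and Yuan \cite{CLY} use a functional of the same kind for delayed feedback with common noise.

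Our proof rests on the fact that the sampling error starts again from zero at every observation. On each observation interval, the mean $v(t)$ of the Lyapunov function is at most a convex combination of its initial value and $q$ times its supremum on that same interval, where $q<1$ for small $\delta$. The supremum is therefore the initial value, and $v$ contracts. The paper contains the following.
\begin{itemize}
\item One estimate (Theorem \ref{thm:main}) gives $H_\infty$, asymptotic and exponential stability together. It needs the conditions (H1) and (H2) of \cite{WHGY}, a quadratic lower bound on the integrated Lyapunov function, and $q<1$. Decay to zero requires the constant term in (H2) to vanish.
\item The estimate implies \cite[Theorem 3.4]{WHGY} with all its constants (Corollary \ref{cor:source}).
\item The equivalence with the particle system \cite[Theorem 4.4]{WHGY}, where $N\to\infty$ before $t\to\infty$, follows from (H1) alone (Theorem \ref{thm:particles}).
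\end{itemize}

The closest earlier argument that we know is \cite[Lemmas 3.1--3.4]{Sun}, for SDEs without dependence on the law. Our use of Young's inequality and our bound on the increment are of the same standard kind as theirs. They then enlarge the current observation interval to a moving window and apply a Halanay inequality, which is proved separately. Keeping the interval fixed removes that step and gives the rate in closed form. Treating the sampling error as an input is also standard (see, e.g., \cite{Tab}), and contraction arguments with a sampled variant of Halanay's inequality appear for deterministic systems in \cite{MMN}. What we add is a direct proof in the McKean--Vlasov setting with no loss in the constants of \cite{WHGY}.

Section 2 fixes the setting. Section 3 proves the stability theorem, and Section 4 treats the particle system and an example. Like \cite{WHGY}, we take expectations in It\^o's formula. This is immediate if the derivatives of the Lyapunov function grow polynomially. The appendix deals with arbitrary growth, a point not addressed in \cite{WHGY}, and is needed for nothing else.

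\section{Preliminaries}

\subsection{Notations}

We work on a filtered probability space satisfying the usual conditions, with an $m$-dimensional Brownian motion $B$. The Euclidean norm of a vector or matrix is $|\cdot|$. A random variable $X$ has law $\sL(X)$ and norm $\|X\|=(\E|X|^2)^{1/2}$. The Dirac mass at $x$ is $\delta_x$. The space $\sP_2$ of probability measures on $\R^d$ with finite second moment carries the Wasserstein distance $W_2$, which satisfies $W_2(\sL(X),\sL(Y))\le\|X-Y\|$.

\subsection{Lions derivatives}

A function $U$ on $\sP_2$ has Lions derivative $\partial_\mu U(\mu)(\cdot):\R^d\to\R^d$ if the map $X\mapsto U(\sL(X))$ is Fr\'echet differentiable on $L^2$ with gradient $\partial_\mu U(\sL(X))(X)$. Let $\sC$ be the class of functions $V:\R^d\times\sP_2\to\R$ such that $V$, $V_x$, $V_{xx}$, $\partial_\mu V(x,\mu)(z)$ and $\partial_z\partial_\mu V(x,\mu)(z)$ exist and are continuous, and
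\[
\int\big(|\partial_\mu V(x,\mu)(z)|^2+|\partial_z\partial_\mu V(x,\mu)(z)|^2\big)\mu(\dif z)
\]
is bounded on compact subsets of $\R^d\times\sP_2$. This is the class used in \cite{WHGY}. Continuity is understood jointly in all variables, as in the It\^o formula of \cite{HSS} on which \cite{WHGY} relies.

\subsection{The It\^o formula}

The coefficients $f,u:\R^d\times\sP_2\to\R^d$ and $g:\R^d\times\sP_2\to\R^{d\times m}$ satisfy the following condition.
\begin{itemize}
\item[(H1)] They vanish at $(0,\delta_0)$, and there are $L_1,L_2,L_3>0$ such that
\[
|h(x,\mu)-h(y,\nu)|^2\le L\big(|x-y|^2+W_2^2(\mu,\nu)\big)
\]
for $(h,L)=(f,L_1),\ (g,L_2),\ (u,L_3)$ and all $x,y,\mu,\nu$.
\end{itemize}
For each of these pairs it follows that
\begin{equation}\label{eq:lip}
\|h(X,\sL(X))-h(Y,\sL(Y))\|\le\sqrt{2L}\,\|X-Y\|,\qquad
\|h(X,\sL(X))\|\le\sqrt{2L}\,\|X\|.
\end{equation}
The usual Picard iteration on successive observation intervals gives a unique solution of \eqref{eq:x}, with $\E\sup_{t\le T}|x(t)|^p<\infty$ for all finite $p$ and $T$.

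We use the standard chain rule; see \cite[Proposition 5.102]{CD} or \cite[Proposition A.8]{HSS}.

\begin{lem}\label{lem:ito}
Let $V\in\sC$. Let $\dif y=a\,\dif t+\Sigma\,\dif B$ with $y(0)\in\R^d$, where $a,\Sigma$ are progressively measurable and $\E\int_0^T(|a|^2+|\Sigma|^4)\dif t<\infty$ for all $T$. Put $\nu_t=\sL(y(t))$. Then
\begin{align*}
\dif V(y,\nu_t)={}&\Big(\langle V_x,a\rangle+\tfrac12\tr(\Sigma^TV_{xx}\Sigma)\Big)\dif t+\langle V_x,\Sigma\,\dif B\rangle\\
&+\tilde\E\Big[\langle\partial_\mu V(\tilde y),\tilde a\rangle
+\tfrac12\tr\big(\tilde\Sigma^T\partial_z\partial_\mu V(\tilde y)\tilde\Sigma\big)\Big]\dif t.
\end{align*}
Here the derivatives are taken at $(y(t),\nu_t)$, a tilde marks an independent copy, and $\tilde\E$ integrates over that copy.
\end{lem}

Put $b=f+u$ and define the sampling error
\[
w(t)=u(x(\sigma_t),\mu_{\sigma_t})-u(x(t),\mu_t).
\]
The drift of \eqref{eq:x} is $b(x(t),\mu_t)+w(t)$, so Lemma \ref{lem:ito} gives
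\begin{equation}\label{eq:ito}
\dif V(x,\mu_t)=\Big(LV+\langle V_x,w\rangle+\tilde\E\langle\partial_\mu V(\tilde x),\tilde w\rangle\Big)\dif t+\langle V_x,g\,\dif B\rangle,
\end{equation}
where $L$ is the generator for continuous observation:
\begin{align*}
LV(x,\mu)={}&\Big(\langle V_x,b\rangle+\tfrac12\tr(g^TV_{xx}g)\Big)(x,\mu)
+\int\langle\partial_\mu V(x,\mu)(z),b(z,\mu)\rangle\,\mu(\dif z)\\
&+\tfrac12\int\tr\big(g^T(z,\mu)\,\partial_z\partial_\mu V(x,\mu)(z)\,g(z,\mu)\big)\mu(\dif z).
\end{align*}
Call \eqref{eq:ito} \emph{integrable} if its drift lies in $L^1([0,T]\times\Omega)$ for all $T$ and its stochastic integral is a martingale. Since $x$ has all moments, this holds whenever the four derivatives of $V$ are bounded by a polynomial in $|x|$, $|z|$ and $W_2(\mu,\delta_0)$.

\section{Asymptotic stability and exponential stability in mean square}

The Lyapunov condition of \cite{WHGY} is the following.
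\begin{itemize}
\item[(H2)] There are $V\in\sC$, $\lambda_1,\lambda_2,\gamma_1>0$ and $\gamma_2\ge0$ such that, for all $\mu\in\sP_2$,
\begin{multline*}
\int\Big(LV(x,\mu)+\lambda_1|V_x(x,\mu)|^2+\lambda_2\int|\partial_\mu V(x,\mu)(z)|^2\mu(\dif z)\Big)\mu(\dif x)\\
\le-\gamma_1\int V(x,\mu)\,\mu(\dif x)+\gamma_2.
\end{multline*}
\end{itemize}
In \cite{WHGY} the variable $x$ is left free in the $\lambda_2$ term; integrating it against $\mu$ gives the form above. As there, we also assume that for some $c_1>0$,
\begin{equation}\label{eq:lower}
c_1\int|x|^2\mu(\dif x)\le\int V(x,\mu)\,\mu(\dif x),\qquad\mu\in\sP_2.
\end{equation}
Write $\Lambda=1/\lambda_1+1/\lambda_2$ and $V_0=V(x_0,\delta_{x_0})\ge0$.

\begin{lem}\label{lem:v}
Assume {\rm(H1)}, {\rm(H2)} and \eqref{eq:lower}. There is a function $v$ with $v(0)=V_0$ and $v(t)\ge c_1\|x(t)\|^2$ such that, for $0\le s\le t$,
\begin{equation}\label{eq:v}
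v(t)\le e^{-\gamma_1(t-s)}v(s)+\int_s^te^{-\gamma_1(t-r)}\Big(\gamma_2+\frac\Lambda4\|w(r)\|^2\Big)\dif r.
\end{equation}
\end{lem}

\begin{proof}
When \eqref{eq:ito} is integrable, take $v(t)=\E V(x(t),\mu_t)$, which is then absolutely continuous. Apply $\langle p,w\rangle\le\lambda|p|^2+|w|^2/(4\lambda)$ to the two terms of \eqref{eq:ito} that contain the sampling error, with $\lambda=\lambda_1$ and $\lambda=\lambda_2$ respectively. Taking expectations and using (H2) gives
\[
v'\le-\gamma_1v+\gamma_2+\frac\Lambda4\|w\|^2\quad\text{a.e.},
\]
which integrates to \eqref{eq:v}. For $V$ of arbitrary growth, the same computation is applied to bounded approximations of $x$; see Appendix \ref{app}.
\end{proof}

\begin{thm}\label{thm:main}
Assume {\rm(H1)}, {\rm(H2)} and \eqref{eq:lower}, and let $\delta>0$ satisfy
\[
q:=\frac{\Lambda L_3}{c_1\gamma_1}\Big(\delta\sqrt{L_1}+\delta\sqrt{L_3}+\sqrt{\delta L_2}\Big)^2<1.
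\]
Put $\rho=e^{-\gamma_1\delta}+(1-e^{-\gamma_1\delta})q\in(0,1)$ and $D=\gamma_2/(\gamma_1(1-q))$. Then the solution of \eqref{eq:x} satisfies
\begin{equation}\label{eq:main}
c_1\,\E|x(t)|^2\le V_0\,\rho^{\lfloor t/\delta\rfloor}+D,\qquad t\ge0.
\end{equation}
In particular, if $\gamma_2=0$, then $\E|x(t)|^2$ tends to zero exponentially fast and is integrable over $[0,\infty)$.
\end{thm}

\begin{proof}
Let $v$ be as in Lemma \ref{lem:v} and put $A_k=V_0\rho^k+D$. Suppose that $v(k\delta)\le A_k$, which is true for $k=0$. Let $M$ be the supremum of $v$ on $I=[k\delta,(k+1)\delta]$. It is finite by \eqref{eq:v}.

For $k\delta\le r<(k+1)\delta$, equation \eqref{eq:x}, the bounds \eqref{eq:lip} and It\^o's isometry give
\[
\|w(r)\|\le\sqrt{2L_3}\,\|x(r)-x(k\delta)\|
\le\sqrt{2L_3}\Big(\delta\sqrt{2L_1}+\delta\sqrt{2L_3}+\sqrt{2\delta L_2}\Big)\sqrt{M/c_1}.
\]
This says that $\frac\Lambda4\|w(r)\|^2\le\gamma_1qM$. Hence \eqref{eq:v} yields, for $t\in I$,
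\begin{equation}\label{eq:convex}
v(t)\le e^{-\gamma_1(t-k\delta)}A_k+\big(1-e^{-\gamma_1(t-k\delta)}\big)\big(qM+(1-q)D\big).
\end{equation}
The right side is a convex combination, so $M\le A_k$ or $M\le qM+(1-q)D$. The second alternative means $M\le D$. In both cases $M\le A_k$, and therefore $c_1\E|x(t)|^2\le A_k$ on $I$.

Now insert $M\le A_k$ and $t=(k+1)\delta$ in \eqref{eq:convex}:
\[
v((k+1)\delta)\le\big(e^{-\gamma_1\delta}+(1-e^{-\gamma_1\delta})q\big)V_0\rho^k+D=A_{k+1}.
\]
Induction on $k$ proves \eqref{eq:main}.
\end{proof}

It remains to compare constants. In \cite{WHGY} one takes $8L_3\delta^2<1$ and $\theta\ge\Lambda L_3/(1-8L_3\delta^2)$, and sets
\begin{align*}
\lambda_4&=c_1\gamma_1-\theta\,(8L_1\delta^2+8L_3\delta^2+2L_2\delta),\\
K&=\theta\,(4L_1\delta^2+8L_3\delta^2+2L_2\delta)+\frac{8\theta\delta^2L_3H(\delta)}{1-2H(\delta)}.
\end{align*}
Here $H(\delta)\in(0,\frac12)$ is a constant from their Gronwall estimate, whose value we do not need. They also assume $\int V(x,\mu)\mu(\dif x)\le c_2\int|x|^2\mu(\dif x)$, of which we keep only the consequence $c_2\ge c_1$. The next statement thus contains \cite[Theorem 3.4]{WHGY}; the letter $\tau$ in that theorem stands for $\delta$.

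\begin{cor}\label{cor:source}
Assume {\rm(H1)}, {\rm(H2)} with $\gamma_2=0$, and \eqref{eq:lower}. Let $\lambda_4>0$ and $K$ be as above, and let $c_2\ge c_1$. Then, for every $\alpha>0$ with $\alpha K\delta e^{\alpha\delta}+\alpha c_2<\lambda_4$,
\[
\limsup_{t\to\infty}\frac1t\log\E|x(t)|^2\le\frac{\log\rho}{\delta}<-\alpha.
\]
\end{cor}

\begin{proof}
Put $\beta=c_1\gamma_1q$. Since $(r_1+r_2+r_3)^2\le4r_1^2+4r_2^2+2r_3^2$ and $\Lambda L_3\le\theta$, we have $\beta\le\theta(4L_1\delta^2+4L_3\delta^2+2L_2\delta)$. Thus
\begin{equation}\label{eq:compare}
\beta\le K,\qquad\beta+\lambda_4<c_1\gamma_1.
\end{equation}
In particular $q<1$, and Theorem \ref{thm:main} gives the first inequality. Next, $e^{\alpha\delta}\le1+\alpha\delta e^{\alpha\delta}$ implies
\[
\beta e^{\alpha\delta}\le\beta+\alpha K\delta e^{\alpha\delta}<\beta+\lambda_4-\alpha c_1<c_1(\gamma_1-\alpha).
\]
So $0<\gamma_1qe^{\alpha\delta}\le\eta:=\gamma_1-\alpha$, and
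\begin{equation}\label{eq:rate}
e^{\alpha\delta}\rho=e^{-\eta\delta}+\gamma_1qe^{\alpha\delta}\int_0^\delta e^{-\gamma_1s}\dif s
<e^{-\eta\delta}+\eta\int_0^\delta e^{-\eta s}\dif s=1.
\end{equation}
This is the second inequality.
\end{proof}

\begin{rem}
By \eqref{eq:compare}, $\lambda_4\ge0$ already implies $q<1$. For $\gamma_2=0$, Theorem \ref{thm:main} therefore gives the $H_\infty$ stability of \cite[Lemma 3.1]{WHGY} and, under the hypotheses of that lemma, the asymptotic stability deduced from it in \cite[Theorem 3.3]{WHGY}. For $\gamma_2>0$ and $\lambda_4>0$ it gives $\limsup_{t\to\infty}\E|x(t)|^2\le\gamma_2/\lambda_4$. The proof of \cite[Lemma 3.1]{WHGY} yields this bound for time averages; the factor $1/\lambda_4$ is missing from the statement there.
\end{rem}

\begin{rem}
Halanay's inequality, applied to the same estimates, would give the rate $\alpha$ solving $\alpha+\gamma_1qe^{\alpha\delta}=\gamma_1$. By \eqref{eq:rate}, the rate $-\delta^{-1}\log\rho$ is strictly larger.
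\end{rem}

\section{Interacting particle systems}

Let $B^1,B^2,\dots$ be independent $m$-dimensional Brownian motions. The particle system associated with \eqref{eq:x} is
\begin{equation}\label{eq:particles}
\dif x^{i,N}(t)=\big[f(x^{i,N}(t),\mu^N_t)+u(x^{i,N}(\sigma_t),\mu^N_{\sigma_t})\big]\dif t+g(x^{i,N}(t),\mu^N_t)\,\dif B^i(t)
\end{equation}
for $1\le i\le N$, with $x^{i,N}(0)=x_0$ and $\mu^N_t=\frac1N\sum_{j=1}^N\delta_{x^{j,N}(t)}$. In \cite[Theorem 4.4]{WHGY} this system is called exponentially stable in mean square if the left side of \eqref{eq:exponents} below is negative. Since $N\to\infty$ comes first, convergence at each fixed time is enough, and this follows from the classical coupling argument of \cite{Sz}. We neither use nor reprove the time-uniform estimate stated in \cite[Theorem 4.3]{WHGY}.

\begin{thm}\label{thm:particles}
Under {\rm(H1)}, $\E|x^{i,N}(t)|^2\to\E|x(t)|^2$ as $N\to\infty$, for every $i$ and $t$. Consequently, with $\log0=-\infty$,
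\begin{equation}\label{eq:exponents}
\limsup_{t\to\infty}\lim_{N\to\infty}\frac1t\log\E|x^{i,N}(t)|^2=\limsup_{t\to\infty}\frac1t\log\E|x(t)|^2.
\end{equation}
Thus \eqref{eq:x} is exponentially stable in mean square if and only if \eqref{eq:particles} is so in the above sense.
\end{thm}

\begin{proof}
Let $x^i$ solve \eqref{eq:x} with $B^i$ in place of $B$. Put
\[
\bar\mu^N_t=\frac1N\sum_{j=1}^N\delta_{x^j(t)},\qquad\varepsilon_N(t)=\E W_2^2(\bar\mu^N_t,\mu_t).
\]
By the strong law of large numbers, almost surely $\bar\mu_t^N\to\mu_t$ weakly and with second moments, hence in $W_2$. Moreover $W_2^2(\bar\mu^N_t,\mu_t)\le\frac2N\sum_j|x^j(t)|^2+2\|x(t)\|^2$, and these bounds are uniformly integrable in $N$. Thus $\varepsilon_N(t)\to0$ and $\varepsilon_N(t)\le4\|x(t)\|^2$.

By symmetry, $\Delta_N(t)=\sup_{s\le t}\|x^{i,N}(s)-x^i(s)\|^2$ does not depend on $i$. Pairing $x^{j,N}$ with $x^j$ gives $\E W_2^2(\mu^N_s,\mu_s)\le2\Delta_N(s)+2\varepsilon_N(s)$. Subtract the equations for $x^{i,N}$ and $x^i$. By (H1) and It\^o's isometry,
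\[
\Delta_N(t)\le C_T\int_0^t\big(\Delta_N(s)+\varepsilon_N(s)+\varepsilon_N(\sigma_s)\big)\dif s,\qquad t\le T,
\]
with $C_T$ independent of $N$. Gronwall's inequality and dominated convergence give $\Delta_N(T)\to0$. Since $x^i(t)$ has law $\mu_t$, the theorem follows.
\end{proof}

\begin{exa}
We return to the example of \cite{WHGY}. Let $d=m=1$, write $\bar\mu=\int z\,\mu(\dif z)$, and take
\[
f(x,\mu)=2x+\bar\mu,\qquad g(x,\mu)=x,\qquad u(x,\mu)=-8x-3\bar\mu.
\]
Without control the second moment is at least $x_0^2e^{5t}$. Condition (H1) holds with $(L_1,L_2,L_3)=(5,1,73)$. For $V(x,\mu)=x^2+\int z^2\mu(\dif z)$ we find
\[
\int LV(x,\mu)\,\mu(\dif x)=-22\int z^2\mu(\dif z)-8\bar\mu^2.
\]
So (H2) and \eqref{eq:lower} hold with $\lambda_1=\lambda_2=\frac12$, $\gamma_1=9$, $\gamma_2=0$ and $c_1=2$. Then
\[
q=\tfrac{146}{9}\big((\sqrt5+\sqrt{73})\,\delta+\sqrt\delta\big)^2,
\]
and Theorem \ref{thm:main} gives exponential stability for $\delta\le0.0126$. With the same constants, the condition $\lambda_4>0$ requires $\delta<0.0083$.
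\end{exa}

\appendix
\section{Lyapunov functions of arbitrary growth}\label{app}

We prove Lemma \ref{lem:v} without assuming that \eqref{eq:ito} is integrable. Stopping the process does not preserve an integrated condition such as (H2); see \cite[Remark 2.3]{HSS}. We confine the process by an extra drift instead, and count that drift as part of $w$. Below, $T$ is arbitrary, and $C$ may depend on $T$ but not on $R$ or $n$. The process $w$ is the one defined in Section 2, so $\sup_{t\le T}\E|w(t)|^4<\infty$.

For $|z|<2$ let $\psi(z)=(|z|^2-1)_+^3/(4-|z|^2)$. This function is convex and $C^2$, vanishes for $|z|\le1$, and tends to infinity as $|z|\to2$. In that limit $|\nabla\psi|^2$ has exact order $(2-|z|)^{-4}$, whereas $|\nabla^2\psi|=O((2-|z|)^{-3})$. Hence $\psi_R(z)=R^2\psi(z/R)$ satisfies, for every $\varepsilon>0$,
\begin{equation}\label{eq:barrier}
R^2|\nabla^2\psi_R(z)|\le\varepsilon|\nabla\psi_R(z)|^2+C_\varepsilon R^2\mathbf 1_{\{|z|>R\}},\qquad|z|<2R.
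\end{equation}
For an integer $R>|x_0|$, consider
\begin{equation}\label{eq:y}
\dif y=\big[b(y,\nu_t)+w-\nabla\psi_R(y)\big]\dif t+g(y,\nu_t)\,\dif B,\qquad y(0)=x_0.
\end{equation}

\emph{Step 1: \eqref{eq:y} has a solution with $\nu_t=\sL(y(t))$ and $|y|<2R$.}
First let $(\nu_t)$ be any continuous flow of probability measures on the closed ball of radius $2R$. On the open ball the coefficients are locally Lipschitz in $y$, and $|b|+|g|\le CR$. So there is a unique solution up to the times $\tau_n=\inf\{t:\psi_R(y(t))\ge n\}$. By Young's inequality and \eqref{eq:barrier}, the drift of $\psi_R(y)$ is at most
\[
-\tfrac12|\nabla\psi_R(y)|^2+C(R^2+|w|^2)\mathbf 1_{\{|y|>R\}}.
\]
Since $\psi_R\ge0$ and $\psi_R(x_0)=0$, it follows that
\begin{equation}\label{eq:cost}
nP(\tau_n\le T)+\frac12\,\E\int_0^{T\wedge\tau_n}|\nabla\psi_R(y)|^2\dif t
\le C\,\E\int_0^{T\wedge\tau_n}(R^2+|w|^2)\mathbf 1_{\{|y|>R\}}\dif t.
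\end{equation}
The right side is bounded in $n$, so $\tau_n\to\infty$ almost surely.

Let $y,y'$ be the solutions for two flows $\nu,\nu'$. By convexity of $\psi_R$, the extra drift makes a nonpositive contribution to $\dif|y-y'|^2$. Thus (H1) and Gronwall's inequality give
\[
\|y(t)-y'(t)\|^2\le C\int_0^tW_2^2(\nu_s,\nu'_s)\,\dif s,\qquad t\le T.
\]
Some iterate of $\nu\mapsto(\sL(y(t)))_{t\le T}$ is therefore a contraction. Its fixed points for different $T$ are consistent, and they give the required solution $y_R$.

\emph{Step 2: the extra drift tends to zero.}
Since $\langle z,\nabla\psi_R(z)\rangle\ge0$, It\^o's formula gives $\frac{\dif}{\dif t}\E|y_R|^4\le C(\E|y_R|^4+\E|w|^4)$. Hence $\E|y_R(t)|^4\le C$ and $P(|y_R(t)|>R)\le CR^{-4}$ for $t\le T$. By \eqref{eq:cost} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:small}
\int_0^T\|\nabla\psi_R(y_R(t))\|^2\dif t\le CR^{-2}.
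\end{equation}
The pair $(x,\mu)$ solves \eqref{eq:y} without the term $\nabla\psi_R$. Subtracting the two equations and using \eqref{eq:lip}, \eqref{eq:small} and Gronwall's inequality, we obtain $\|y_R(t)-x(t)\|\to0$ for every $t$.

\emph{Step 3: passage to the limit.}
The probability measures on a closed ball form a compact subset of $\sP_2$. So $V$ and its four derivatives are bounded along $y_R$ and its independent copy. Formula \eqref{eq:ito} therefore holds and is integrable with $y_R$ and $w_R=w-\nabla\psi_R(y_R)$ in place of $x$ and $w$. By the computation in the proof of Lemma \ref{lem:v}, the function
\[
v_R(t)=\E V\big(y_R(t),\sL(y_R(t))\big)
\]
satisfies \eqref{eq:v} with $w_R$ in place of $w$. Also $v_R(0)=V_0$ and $v_R(t)\ge c_1\|y_R(t)\|^2$. By Step 2, $w_R\to w$ in $L^2([0,T]\times\Omega)$ and $\|y_R(t)\|\to\|x(t)\|$. Hence $v=\liminf_{R\to\infty}v_R$ has all the properties stated in Lemma \ref{lem:v}. \qed

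\end{document}
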